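\documentclass[letterpaper, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\O{\mathbb{O}}
\def\B{\mathbb{B}}
\def\all{\underline{\alpha}_\ell}
\def\alo{\underline{\alpha}_o}

\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}

\title{A short convergence proof for MPC-based motion planning\\
in non-convex domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mobile robot steered by model predictive control (MPC) should not come to
rest before it arrives. Lorenzen, Alamo, Mammarella, and Dabbene proved such a
guarantee for an MPC scheme whose artificial steady state slides along a
collision-free path. Their main hypotheses are initial feasibility, a Lipschitz
path of steady states, positive definite costs with a convex offset term, and a
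local controllability bound of order greater than one. We prove their theorem,
under the same hypotheses, from the usual cost decrease and one further
inequality, in which the optimal cost appears on both sides. The argument is
direct and needs neither compactness nor a prior proof that the artificial
steady state converges. It also bounds the number of steps after which the
optimal cost stays below a given level.
\end{abstract}

\section{Introduction}
Artificial references allow model predictive control (MPC) to pursue targets
that lie far beyond the prediction horizon. Each prediction ends in a steady
state selected by the optimizer, and an offset cost pulls this steady state
towards the target, see, e.g.,~\cite{Limon,Krupa}. The usual convergence theory
requires a convex set of admissible setpoints, which obstacles destroy.
Offset costs based on shortest paths are one remedy~\cite{Soloperto,Cluttered}.
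Lorenzen et al.~\cite{Source} instead confine the steady state to a path
supplied by a global planner. They obtain convergence under a controllability
condition that admits non-holonomic robots.

The difficult step in such results is to exclude that the robot settles at a
wrong steady state. The established idea is to move the artificial reference a
fraction of the way to the target, and to weigh the saving in offset cost
against the additional tracking cost. In~\cite{Source}, this takes three
stages. A first lemma shows that the optimal cost and its offset part have the
same limit. From this, the path parameter is deduced to converge. A second
lemma then identifies its limit by contradiction.

Quantitative versions of the idea exist for related schemes. The proof
of~\cite[Thm.~8]{Dynamic} treats small and large tracking errors separately and
tunes several thresholds. In~\cite[Prop.~2]{Soloperto},
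\cite[Lem.~2]{Transient}, and~\cite[Prop.~2]{Cluttered}, the distance of the
artificial reference from the target is bounded in terms of the current
tracking error or stage cost. These estimates can give more than convergence,
namely exponential stability in~\cite{Dynamic,Transient}. However, those two
proofs use quadratic lower bounds on the costs, which are not assumed
in~\cite{Source}, and~\cite{Cluttered} uses a path length as offset cost and a
quadratic controllability bound.

We use the same two candidate solutions as these works, but estimate the
\emph{whole} optimal cost $W$ in terms of itself. If the tracking error is at
most a small number $\beta$, then advancing the reference by that same fraction
$\beta$ gives
\[
  W \le C\beta^\sigma + (1-\beta)W,
  \quad\text{hence}\quad W \le C\beta^{\sigma-1},
\]
where $C$ is a constant and $\sigma>1$ is the controllability exponent. This
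line replaces all three stages above. Inequalities of a similar form are
familiar from the analysis of regularized optimization methods,
e.g.,~\cite{Nesterov}. The controller and the convergence theorem are due
to~\cite{Source}. Our contribution is the shorter proof and the explicit bound
that comes with it.

Section~\ref{sec:setup} fixes the notation, and Section~\ref{sec:main} states
the scheme and the theorem. Section~\ref{sec:ex} contains two examples, and
Section~\ref{sec:concl} concludes. The proof, which invokes no outside result,
is in the appendix.

\section{Problem Setup}\label{sec:setup}
We adopt the setting of~\cite{Source}. A robot with state $x_k\in\R^{n_x}$ and
input $u_k\in\R^{n_u}$ evolves according to
\begin{equation}
  x_{k+1}=f(x_k,u_k).
\end{equation}
It occupies the region $\B(x_k)\subset\R^2$ and moves among static obstacles
$\O_1,\dots,\O_{N_o}\subset\R^2$. The constraints to be met are
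\begin{gather}
  (x_k,u_k)\in\Z, \label{eq:Z}\\
  \B(x_k)\cap\O_i=\emptyset,\quad i=1,\dots,N_o. \label{eq:O}
\end{gather}
The configuration at state $x$ is $g(x)\in\R^{n_p}$, and
$p:[0,1]\to\R^{n_p}$ is a given reference path.

\begin{ass}\label{ass:setup}
\leavevmode
\begin{enumerate}
\item The map $f$ is continuous. The set $\Z$ is closed, and its projection
  onto the inputs is compact.
\item The path $p$ is continuous and leads from $g(x_0)$ to $g(x_T)$, where
  $x_T$ is the target state.
\item Every $s\in[0,1]$ determines a unique steady state $(x_s,u_s)$ with
  $g(x_s)=p(s)$. It is collision-free and interior to $\Z$.
\item The map $g_p(s)=x_s$ is Lipschitz with constant $L$, and $x_T=g_p(1)$.
\end{enumerate}
\end{ass}

\section{Main Results}\label{sec:main}
We first recall the controller of~\cite{Source} with its remaining assumptions,
and then state the closed-loop guarantees.

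\subsection{MPC Algorithm}
Fix a horizon $N\ge1$. The decision variables at time $k$ are the sequences
$\mathbf{x}_k=(x_{l|k})_{l=0}^N$ and $\mathbf{u}_k=(u_{l|k})_{l=0}^N$ and a path
parameter $s_k\in[0,1]$. The cost is
\[
  J_N=\sum_{l=0}^{N-1}\ell(x_{l|k}-x_{N|k},\,u_{l|k}-u_{N|k})+V_o(1-s_k).
\]
We call the sum the \emph{tracking cost}. The stage cost $\ell$ is positive
definite, so $\ell(0,0)=0$, and $V_o:[0,1]\to\R_{\ge0}$ is the offset cost.

\begin{ass}\label{ass:cost}
\leavevmode
\begin{enumerate}
\item Both $\ell$ and $V_o$ are continuous, and $V_o$ is convex with
  $V_o(0)=0$.
\item For some $\all\in\mathcal{K}_\infty$, we have $\ell(x,u)\ge\all(\|x\|)$
  for all $x,u$.
\item For some $\alo\in\mathcal{K}$, we have $V_o(t)\ge\alo(t)$ on $[0,1]$.
\end{enumerate}
\end{ass}

The controller solves
\begin{equation}\label{eq:mpc}
\begin{aligned}
  \min\ \ & J_N(\mathbf{x}_k,\mathbf{u}_k,s_k)\\
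  \text{s.t.}\ \ & x_{0|k}=x_k,\\
  & x_{l+1|k}=f(x_{l|k},u_{l|k}),\quad 0\le l<N,\\
  & x_{N|k}=f(x_{N|k},u_{N|k}),\quad g(x_{N|k})=p(s_k),\\
  & (x_{l|k},u_{l|k})\in\Z,\quad 0\le l\le N,\\
  & \B(x_{l|k})\cap\O_i=\emptyset,\quad 1\le l\le N,\ 1\le i\le N_o,
\end{aligned}
\end{equation}
and applies $u_k=\kappa_{MPC}(x_k)=u^*_{0|k}$. Stars denote a minimizer, and
$V_N(x_k)$ is the optimal value.

\begin{ass}\label{ass:ctrl}
There are $b,\varepsilon>0$ and $\sigma>1$ with the following property.
Whenever $s\in[0,1]$ and $\|x_k-g_p(s)\|\le\varepsilon$,
Problem~\eqref{eq:mpc} has a feasible point with path parameter $s$ and
tracking cost at most $b\|x_k-g_p(s)\|^\sigma$.
\end{ass}

Three conventions are implicit in~\cite{Source}, and we keep them. First, the
uniqueness in Assumption~\ref{ass:setup} covers the terminal pairs
of~\eqref{eq:mpc}, so that $x_{N|k}=g_p(s_k)$. Second, the minimum is attained
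whenever~\eqref{eq:mpc} is feasible, as the definition of $\kappa_{MPC}$
presupposes. Any minimizer may be used (see also Remark~\ref{rem:inexact}).
Third, the given state $x_0$ satisfies~\eqref{eq:O}. This follows from
Assumption~\ref{ass:setup} if the footprint depends only on the configuration.

With the constants
\begin{equation}\label{eq:const}
  \delta=\min\Big\{1,\frac{\varepsilon}{1+L}\Big\},\qquad C=b(1+L)^\sigma,
\end{equation}
the result reads as follows.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:setup}--\ref{ass:ctrl} hold, with the conventions
above, and let Problem~\eqref{eq:mpc} be feasible at $x_0$. Under
$\kappa_{MPC}$:
\begin{enumerate}
\item Problem~\eqref{eq:mpc} is feasible, and \eqref{eq:Z} and \eqref{eq:O}
  hold, for every $k\ge0$.
\item The state $x_k$ converges to $x_T$, and $x_T$ is Lyapunov stable.
\item For every $\beta\in(0,\delta]$,
  \begin{equation}\label{eq:rate}
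    V_N(x_k)\le C\beta^{\sigma-1}
    \quad\text{for all } k\ge\frac{V_N(x_0)}{\all(\beta)}.
  \end{equation}
\end{enumerate}
\end{thm}

Items 1) and 2) comprise~\cite[Thm.~1]{Source} and the stability property shown
in its proof. Item 3) is additional, but requires no extra work, since it is
how we obtain convergence. The obstacles and the non-holonomic dynamics enter
the convergence argument only through Assumption~\ref{ass:ctrl}.

\section{Illustrative Example}\label{sec:ex}
We evaluate~\eqref{eq:rate} for a wheeled robot, and then show that the
condition $\sigma>1$ cannot be relaxed to $\sigma\ge1$. The proof of
Theorem~\ref{thm:main} does not depend on this section.

\subsection{Differential drive}
Take the point robot of~\cite{Source}, with $g$ the identity,
\[
  \dot p_x=v\cos\theta,\quad \dot p_y=v\sin\theta,\quad \dot\theta=\omega,
\]
and input bounds $|v|\le\bar v$, $|\omega|\le\bar\omega$. The model is
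discretized by the classical Runge--Kutta method with step $h$, which is exact
when $v=0$ or $\omega=0$. Let $N\ge4$, $V_o(t)=1000t^2$, and
\[
  \ell(e,u)=e_1^4+e_2^4+0.1e_3^4+v^4+\omega^4 .
\]
By the Cauchy--Schwarz inequality, we may take $\all(r)=r^4/12$. Suppose that
the path is Lipschitz and stays farther than $c>0$ from all obstacles. Let the
obstacles be open, so that the feasible set of~\eqref{eq:mpc} is compact and
minimizers exist.

To check Assumption~\ref{ass:ctrl}, we use an exact form of the parking
maneuver described in~\cite{Source}. Let $(e_1,e_2,e_3)$ be the pose error in
the frame of $x_s$, and let $\rho=\|e\|^{1/2}\in(0,1]$. In four steps, turn to
relative heading $\rho$, drive the signed distance $-e_2/\sin\rho$, turn to
relative heading $0$, and drive to $x_s$. Then remain at rest. Because
$|e_i|\le\rho^2$ and $\sin\rho\ge\rho/2$, position errors never exceed $3\rho$
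and heading errors never exceed $\rho$. The one active input in each step has
modulus at most $3\rho/h$. Hence Assumption~\ref{ass:ctrl} holds with
\begin{gather*}
  \sigma=2,\qquad b=4(82+81h^{-4}),\\
  \sqrt\varepsilon=\tfrac13\min\{3,\,h\bar v,\,h\bar\omega,\,c\}.
\end{gather*}
Resting at $x_0=g_p(0)$ is feasible and costs $1000$. Choosing
$\beta=(12000/k)^{1/4}$ in~\eqref{eq:rate} therefore gives
\[
  V_N(x_k)\le C\,(12000/k)^{1/4}\quad\text{for } k\ge12000/\delta^4 .
\]
This is a guarantee only, and we do not claim that it is tight.

\subsection{The role of the exponent}
Consider $x_{k+1}=x_k+u_k$ with $|u_k|\le1$ and no obstacles. Let $g(x)=x$,
$p(s)=s$, $N=1$, $\ell(x,u)=|x|+|u|$, and $V_o(t)=t$. The cost of parameter $s$
is $2|s-x_k|+1-s$. All assumptions hold with $b=2$ and $\varepsilon=1$, except
that $\sigma=1$. At $x_0=0$ the cost equals $1+s$, so the optimizer selects
$s=0$ and the state never moves.

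\section{Conclusions and Future Work}\label{sec:concl}
Under the assumptions of~\cite{Source}, target reaching rests on two facts. A
large tracking error forces the optimal cost to drop, and a small tracking
error forces it to be small already. Both use global, or asymptotically global,
solutions of the non-convex problem~\eqref{eq:mpc}. What can be guaranteed with
a local solver, or with moving obstacles, is not addressed here.

\appendix
We begin with the key estimate and then prove Theorem~\ref{thm:main}.
Throughout, we abbreviate
\[
  W_k=V_N(x_k),\qquad d_k=\|x_k-g_p(s_k^*)\|.
\]
All terms of $J_N$ are non-negative. Keeping only the first or only the last
one gives
\begin{equation}\label{eq:low}
  \all(d_k)\le W_k,\qquad \alo(1-s_k^*)\le V_o(1-s_k^*)\le W_k .
\end{equation}

\begin{lem}\label{lem:key}
Under Assumptions~\ref{ass:setup}--\ref{ass:ctrl}, let~\eqref{eq:mpc} be
feasible at $x_k$ and let $\beta\in(0,\delta]$. If $d_k\le\beta$, then
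$W_k\le C\beta^{\sigma-1}$.
\end{lem}

\begin{proof}
Put $s=s_k^*+\beta(1-s_k^*)\in[0,1]$. Since $|s-s_k^*|\le\beta$,
\[
  \|x_k-g_p(s)\|\le d_k+L\beta\le(1+L)\beta\le\varepsilon .
\]
Assumption~\ref{ass:ctrl} thus provides a feasible point with parameter $s$ and
tracking cost at most $C\beta^\sigma$. By convexity, $V_o(0)=0$,
and~\eqref{eq:low}, its offset cost satisfies
\[
  V_o(1-s)\le(1-\beta)V_o(1-s_k^*)\le(1-\beta)W_k .
\]
Optimality now yields
\begin{equation}\label{eq:key}
  W_k\le C\beta^\sigma+(1-\beta)W_k .
\end{equation}
Subtract $(1-\beta)W_k$ and divide by $\beta$.
\end{proof}

\medskip\noindent
\textit{Proof of Theorem~\ref{thm:main}.}

\noindent\textit{Feasibility and decrease:}
Given a minimizer at time $k$, delete its first state--input pair, repeat its
last pair, and keep $s_k^*$. As the last pair is an admissible steady state,
the result is feasible at $x_{k+1}=x^*_{1|k}$. By induction, \eqref{eq:mpc} is
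always feasible, and its constraints for $l=0$ and $l=1$ give \eqref{eq:Z} at
time $k$ and \eqref{eq:O} at time $k+1$. This proves 1). The shift removes the
first stage cost and adds $\ell(0,0)=0$, so
\begin{equation}\label{eq:dec}
  W_{k+1}\le W_k-\all(d_k).
\end{equation}

\noindent\textit{Decay of the cost:}
Let $\beta\in(0,\delta]$ and $k\ge W_0/\all(\beta)$. Summing~\eqref{eq:dec}
gives
\[
  \sum_{j=0}^{k}\all(d_j)\le W_0\le k\,\all(\beta),
\]
so $d_j\le\beta$ for some $j\le k$. By~\eqref{eq:dec} and Lemma~\ref{lem:key},
$W_k\le W_j\le C\beta^{\sigma-1}$. This proves 3). Since $\sigma>1$ and $\beta$
can be arbitrarily small, $W_k\to0$.

\noindent\textit{Convergence and stability:}
Let $r\in(0,1]$. By~\eqref{eq:low}, the condition
\begin{equation}\label{eq:small}
  W_k\le\min\{\all(r),\alo(r)\}
\end{equation}
implies $d_k\le r$ and $1-s_k^*\le r$, and hence
\[
  \|x_k-x_T\|\le d_k+L(1-s_k^*)\le(1+L)r .
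\]
As $W_k\to0$, condition~\eqref{eq:small} holds for all large $k$, so
$x_k\to x_T$. Finally, start the closed loop at any $x_0$ with
$\|x_0-x_T\|\le\varepsilon$. Assumption~\ref{ass:ctrl} with $s=1$ gives
feasibility and, with~\eqref{eq:dec}, $W_k\le W_0\le b\|x_0-x_T\|^\sigma$.
Thus~\eqref{eq:small} holds for \emph{all} $k$ if $x_0$ is close enough to
$x_T$. This is Lyapunov stability, and 2) is proved. \hfill$\blacksquare$

\begin{rem}\label{rem:inexact}
With closed obstacles, the minimum in~\eqref{eq:mpc} may fail to be attained.
Feasibility, constraint satisfaction, and convergence survive if the controller
uses any feasible point whose cost $W_k$ meets two requirements. It is within
$\eta_k$ of the infimum, where $0<\eta_k\to0$. For $k\ge1$, it is also no
larger than the cost of the shifted previous point, a safeguard familiar from
suboptimal MPC~\cite{Scokaert}. Such a point always exists: take the better of
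the shifted point and an $\eta_k$-minimizer. With $s_k^*$ and $d_k$ referring
to the chosen point, \eqref{eq:low} and \eqref{eq:dec} are unchanged, so
$d_k\to0$. For fixed $\beta\in(0,\delta]$ and all large $k$, \eqref{eq:key}
then holds with $\eta_k$ added on the right. Hence
$\limsup_k W_k\le C\beta^{\sigma-1}$. So $W_k\to0$, and $x_k\to x_T$ follows as
before.
\end{rem}

\end{document}
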